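\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\atmost}{\constraint{AtMostNValue}\xspace}
\newcommand{\atleast}{\constraint{AtLeastNValue}\xspace}
\newcommand{\card}{\mathit{card}}
\newcommand{\pre}{\mathit{pred}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\false}{\mathit{false}}

\begin{document}

\title{A near-linear decomposition of \atmost for bounding the number of values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How few constraints can simulate the bound consistency propagator for
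$\atmost([X_1,\ldots,X_n],N)$ over $d$ values? The decomposition of
Bessiere {\it et al.} has $O(nd^2)$. We show that $n\log^{O(1)}(nd)$
constraints of arity five, over integer variables with polynomial
domains, detect the same failures as the propagator and give $N$ the
same bounds. The expensive task is pruning the $X_i$. For $d\geq n$,
making $k$ of them bound consistent as well takes $n(k+1)$ constraints
of bounded arity, up to a polylogarithmic factor. Making all of them
bound consistent takes $\Theta(n\min(n,d))$. The near-linear
decomposition saves space but not time.
\end{abstract}

\sloppy
\section{Introduction}

A solver can support a global constraint in two ways. It can run a
dedicated propagator, or it can post a network of small constraints
that makes the same inferences. A good test case is \nvalue
\cite{pachet}, which states that $X_1,\ldots,X_n$ take exactly $N$
distinct values. When values stand for resources that we wish to save,
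the relevant half of this constraint is \atmost, and a central task of
its propagator is to compute a lower bound on $N$ \cite{beldiceanu,filtering}.

Bessiere, Katsirelos, Narodytska, Quimper and Walsh \cite{source}
decomposed \atmost without losing bound consistency. Over $d$ values
their decomposition has $O(nd^2)$ constraints, whereas the dedicated
propagator runs in linear space. In a later version of their paper
\cite{cp10}, they suggested that such a loss of space is inherent, and
left the question open. To our knowledge, no smaller decomposition has
been published, even for the bound on $N$ alone.

The answer turns out to depend on which inferences we ask for. Our main
result (Theorem~\ref{t:main}) is a decomposition into
$n\log^{O(1)}(nd)$ constraints of arity five, with polynomial domains,
that detects disentailment and makes $N$ bound consistent. As every
$X_i$ must occur in some constraint, this is optimal up to the
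polylogarithmic factor. The idea is to let the fixpoint loop of the
solver run through polynomially many cases on a single copy of a network.
Each case supplies a hash function, which routes information between
variables whose ranges are close together.

We then show that this saving does not extend to the other variables.
With bounded arity and $d\geq n$, every $X_i$ that is to be made bound
consistent costs about $n$ further constraints
(Corollary~\ref{c:tradeoff}). Full bound consistency costs
$\Theta(n\min(n,d))$ constraints (Theorems~\ref{t:lower}
and~\ref{t:full}).

\section{Background}

Throughout, $n,d\geq 2$, each $X_i$ takes a value in $[1,d]$, and $N$
takes a value in $[1,n]$. Let $\card(x)$ be the number of distinct values
in an assignment $x$ to the $X_i$. The constraints \atmost, \atleast and
\nvalue require $\card(x)\leq N$, $\card(x)\geq N$ and $\card(x)=N$
respectively.

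A \emph{box} gives each variable $V$ a nonempty interval
$[\min(V),\max(V)]$, its \emph{range}. A \emph{bound support} for a value
of $V$ on a constraint is a solution of that constraint which lies in the
box and uses this value. A box is \emph{bound consistent} (\emph{BC}) for
a set of constraints iff both bounds of each variable have a bound
support on each constraint containing that variable. Enforcing BC deletes
unsupported bounds until the box is BC or a range is empty. It never
loses a solution. If domains have holes, the ranges at a fixpoint still
form a BC box, so it is enough to consider boxes.

We write $\card_\downarrow$ for the least value of $\card(x)$ in a box.
It equals the largest number of $X_i$ with pairwise disjoint ranges
(see \cite{filtering}).

A \emph{decomposition} of a global constraint is a set of constraints,
over the original variables and auxiliary integer variables, whose
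solutions project exactly onto those of the global constraint. Its
\emph{size} is the number of constraints. It has \emph{polynomial
domains} iff each variable has $(nd)^{O(1)}$ values. We say that it
\begin{itemize}
\item \emph{detects disentailment} iff, in each box that is BC for the
decomposition, the original ranges contain a solution of the global
constraint;
\item is \emph{exact on} an original variable $V$ iff, in each such box,
both bounds of $V$ have a bound support on the global constraint.
\end{itemize}
The second property implies the first. Exactness on all the original
variables means that the decomposition achieves BC on the global
constraint.

Upper bounds on size are of little interest without a limit on domains.
Let $W$ range over all solutions of a global constraint, and tie each
original variable to the corresponding coordinate of $W$ by a binary
constraint. In a BC box, $\min(W)$ is a solution within the ranges, so
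this detects disentailment. However, propagation may take exponentially
many steps. All the constructions below have polynomial domains. Our
lower bound holds for arbitrary finite domains.

\section{Case analysis by propagation}

\subsection{Registers and rules}

We specify an auxiliary variable by saying which value it should take.
A \emph{register} is a function from the solutions of the global
constraint to a finite totally ordered set, which we identify with an
interval of integers. Pairs are always ordered lexicographically. Each
original variable $V$ provides two \emph{input} registers, $V$ and $-V$.

A \emph{fact} is a statement $R\geq\theta$ about a register $R$. A
\emph{rule} is an implication from zero or more facts to a fact or to
$\false$. It is \emph{valid} on a solution iff it is true when the
registers are evaluated there. A \emph{derivation} from a box starts with
the bounds of the input registers and the trivial facts
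$R\geq\theta_0$, where $\theta_0$ is the least element of the domain of
$R$. It may apply rules, and it may weaken a fact by lowering $\theta$.

A \emph{scope} is a set of registers. Any number of rules within one
scope can be posted as a single constraint, namely their conjunction.
Call a fact $R\geq\theta$ \emph{known} in a box iff
$\min(R)\geq\theta$. If the premises of a posted rule are known in a BC
box, then so is its conclusion. Indeed, a bound support for the lower
bound of the concluding register satisfies the premises, and hence the
conclusion. For the same reason, the premises of a posted rule that
concludes $\false$ cannot all be known.

\subsection{Tags}

Suppose that the solutions fall into many cases, and that each case comes
with its own rules. We could post one copy of the network for each case.
The next lemma shows that a single copy is enough when the cases use the
same scopes.

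\begin{mylemma}\label{l:tag}
Let $\tau$ be a register, the \emph{tag}. For each value $t$ in its
domain, let $\Gamma_t$ be a set of rules valid on all solutions with
$\tau=t$. Suppose all these rules lie within $S$ scopes of at most $r$
registers, where $r\geq2$ is constant. Then there are $O(S+n)$
constraints of arity at most $r+1$ such that:
\begin{enumerate}
\item every solution of the global constraint extends to a solution of
these constraints, in which $\tau$ has its intended value;
\item if a box is BC for these constraints, then $\Gamma_{\min(\tau)}$
does not derive $\false$ from it.
\end{enumerate}
Domain sizes grow by at most a factor of the domain size of $\tau$.
\end{mylemma}
\myproof
Besides $\tau$, introduce one variable for the register $R^*=(\tau,R)$
for each register $R$ in the scopes. For all $t$ and $\theta$, post:
\begin{align}
\tau\geq t &\ \rightarrow\ R^*\geq(t,\theta_0)
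   && \mbox{for each $R$,}\label{e:tag1}\\
\tau\geq t\ \wedge\ R\geq\theta &\ \rightarrow\ R^*\geq(t,\theta)
   && \mbox{for each input register $R$.}\label{e:tag2}
\end{align}
For each rule $\bigwedge_j R_j\geq\theta_j\rightarrow R\geq\theta$ in
$\Gamma_t$, post:
\begin{equation}
\tau\geq t\ \wedge\ \bigwedge\nolimits_j R_j^*\geq(t,\theta_j)
   \ \rightarrow\ R^*\geq(t,\theta).\label{e:tag3}
\end{equation}
If the rule concludes $\false$, the conclusion of \eqref{e:tag3} is
$\tau>t$ instead. For the largest $t$, this is again $\false$. The posted
rules occupy $O(S+n)$ scopes of at most $r+1$ registers.

Each posted rule is valid on every solution. If $\tau<t$, a premise
fails. If $\tau>t$, the conclusion holds by the lexicographic order. If
$\tau=t$, then \eqref{e:tag1} and \eqref{e:tag2} are trivial and
\eqref{e:tag3} reduces to a rule of $\Gamma_t$. This proves the first
claim.

Now take a BC box and let $t=\min(\tau)$. By induction on derivations,
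whenever $\Gamma_t$ derives $R\geq\theta$, the fact $R^*\geq(t,\theta)$
is known. A derivation of $\false$ would therefore give $\min(\tau)>t$,
a contradiction.
\myqed

Informally, each increase of $\min(\tau)$ erases the old bounds and
frees the network for the next case. As a first application, we turn
detection of failure into pruning.

\begin{mytheorem}\label{t:convert}
Suppose a decomposition of size $S$ and constant arity $r$ detects
disentailment. Then for any original variable $V$ there is a
decomposition of size $O(S+n)$ and arity at most $2r+1$ which is exact on
$V$. Polynomial domains are preserved.
\end{mytheorem}
\myproof
Fix one extension of each solution to the auxiliary variables. Every
variable $W$ of the decomposition then gives registers $W$ and $-W$. For
each constraint, take all the rules over its at most $2r$ registers that
the constraint implies, and let $\Gamma$ be the set of all these rules.
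Each step in enforcing BC is an application of such a rule. Hence
$\Gamma$ derives $\false$ from any box without a solution.

Apply Lemma~\ref{l:tag} with $\tau=V$, where $\Gamma_t$ consists of
$\Gamma$ and the premise-free rules $V\geq t$ and $-V\geq-t$. In a BC box,
$\Gamma$ does not refute the ranges with $V$ fixed to $\min(V)$. So
$\min(V)$ has a bound support on the global constraint. A second
application with $\tau=-V$ deals with $\max(V)$.

Every solution of the global constraint extends, by Lemma~\ref{l:tag}.
Conversely, a solution of the new constraints is a BC box of singletons,
and so satisfies the global constraint.
\myqed

\section{A near-linear decomposition of \atmost}

We need to derive $N\geq\kappa$ whenever $\kappa$ ranges are pairwise
disjoint. The greedy algorithm \cite{beldiceanu} does this by passing a
count from each of these ranges to the next. The difficulty is that we do
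not know in advance which variables will be consecutive, and we cannot
afford a constraint for each pair of variables, or for each variable and
value.

\subsection{Counting with cells}

Let $\lambda=\lceil\log_2 d\rceil$. A \emph{cell} of \emph{level}
$j\in[0,\lambda]$ is an interval $[(z-1)2^j+1,z2^j]\subseteq[1,2^\lambda]$
with $z$ an integer. Let $g(a)$ be the mean of the two endpoints of the
cell $a$. For an assignment $x$, define:
\begin{itemize}
\item $B_a$, the number of distinct values of $x$ below $g(a)$;
\item $\pre_a$, the largest value of $x$ below $g(a)$, or $0$ if there is
none;
\item $\suc_a$, the smallest value of $x$ that is at least $g(a)$, or
$d+1$ if there is none.
\end{itemize}
We combine these into two registers,
$$P_a=(B_a,-\pre_a)\qquad\mbox{and}\qquad Q_a=(B_a,-\suc_a).$$
For instance, $P_a\geq(c,-p)$ says that either $B_a>c$, or $B_a=c$ and
$\pre_a\leq p$. Consider the following rules, for cells $a,e$ and
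integers $0\leq c<n$, $0\leq p<d$ and $1\leq u\leq d$:
\begin{align}
&P_a\geq(0,0)\label{e:start}\\
&P_a\geq(c,-p)\ \wedge\ p<X_i\leq u\ \rightarrow\ Q_a\geq(c,-u)\label{e:cross}\\
&Q_a\geq(c,-u)\ \rightarrow\ P_e\geq(c+1,-u)
   &&\mbox{if } g(a)\leq u<g(e)\label{e:next}\\
&P_e\geq(c,-p)\ \rightarrow\ P_a\geq(c,-p)
   &&\mbox{if } g(e)\leq g(a)\label{e:shift}\\
&Q_a\geq(c,-u)\ \rightarrow\ N\geq c+1
   &&\mbox{if } g(a)\leq u\label{e:end}
\end{align}
Given a box, an instance of these rules is \emph{local to $X_i$} iff each
cell that it mentions contains the range of $X_i$ and it mentions no
other $X$ variable.

\begin{myexample}
Let $d=8$, $X_1\in[1,3]$, $X_2\in[4,6]$ and $X_3\in[7,8]$. Rules local to
$X_1$ give $P_{[1,4]}\geq(0,0)$, then $Q_{[1,4]}\geq(0,-3)$, and then
$P_{[1,8]}\geq(1,-3)$. A rule local to $X_2$ turns the last fact into
$Q_{[1,8]}\geq(1,-6)$. Rules local to $X_3$ now give
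$P_{[7,8]}\geq(2,-6)$, then $Q_{[7,8]}\geq(2,-8)$, and finally $N\geq3$.
\end{myexample}

\begin{mylemma}\label{l:cells}
Rules \eqref{e:start} to \eqref{e:end} are valid on all solutions of
\atmost. From any box, they derive $N\geq\card_\downarrow$ using only
instances that are local to some variable.
\end{mylemma}
\myproof
Rule \eqref{e:start} holds since $B_a=0$ implies $\pre_a=0$. In
\eqref{e:cross}, the conclusion is immediate if $B_a>c$. Otherwise
$B_a=c$ and $\pre_a\leq p<x_i$. Then $x_i\geq g(a)$, so
$\suc_a\leq x_i\leq u$.

If $g(a)\leq u$ and $Q_a\geq(c,-u)$, then $x$ has at least $c+1$ distinct
values in $[1,u]$. This gives \eqref{e:end}. If moreover $u<g(e)$, then
$B_e\geq c+1$, and equality forces $\pre_e\leq u$. This gives
\eqref{e:next}. In \eqref{e:shift} we have $B_a\geq B_e$, and equality
forces $\pre_a=\pre_e$.

For the second claim, let $[l_1,u_1],\ldots,[l_\kappa,u_\kappa]$ be
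pairwise disjoint ranges listed from left to right, with
$\kappa=\card_\downarrow$. Call their variables $Y_1,\ldots,Y_\kappa$ and
put $u_0=0$. Let $a_c$ be the smallest cell containing $[l_c,u_c]$. By
minimality, $l_c\leq g(a_c)\leq u_c$. We derive
$$P_{a_c}\geq(c-1,-u_{c-1})\qquad\mbox{and}\qquad Q_{a_c}\geq(c-1,-u_c)$$
for $c=1,\ldots,\kappa$ in turn. The second fact follows from the first
by \eqref{e:cross}, local to $Y_c$. For $c=1$, the first fact is
\eqref{e:start}. To pass from $c$ to $c+1$, let $e$ be the smallest cell
containing both $a_c$ and $a_{c+1}$. Note that
$g(a_c)\leq u_c<g(a_{c+1})$.

If $e=a_c$, then $a_c$ and $a_{c+1}$ both contain the range of $Y_{c+1}$.
We apply \eqref{e:next} from $a_c$ to $a_{c+1}$, local to $Y_{c+1}$.
Otherwise $a_c$ lies in one half of $e$, and $a_{c+1}$ equals $e$ or lies
in the other half. As $g(a_c)<g(a_{c+1})$, the cell $a_c$ is in the left
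half. Thus $u_c<g(e)\leq g(a_{c+1})$. We apply \eqref{e:next} from $a_c$
to $e$, local to $Y_c$, and then \eqref{e:shift} from $e$ to $a_{c+1}$,
local to $Y_{c+1}$.

Finally \eqref{e:end}, local to $Y_\kappa$, gives $N\geq\kappa$.
\myqed

We shall not introduce variables for $P_a$ and $Q_a$. Instead, each $X_i$
keeps private copies for the cells that contain its value. A
\emph{client} is a pair $(i,j)$ with $1\leq i\leq n$ and
$0\leq j\leq\lambda$. Its \emph{address} under $x$ is the cell $a$ of
level $j$ that contains $x_i$. Its registers are $P_{ij}=P_a$ and
$Q_{ij}=Q_a$.

Take an instance of \eqref{e:start} to \eqref{e:end} that mentions no $X$
variable other than $X_i$. For each cell $a$ in it, add the premise
$X_i\in a$, which is two facts, and replace $P_a$ or $Q_a$ by the copy
that $X_i$ keeps at the level of $a$. We call the results the
\emph{client rules}. They are valid, and they lie within $O(n\lambda^2)$
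scopes of at most four registers. They reproduce each step of the
derivation in Lemma~\ref{l:cells}, provided that we can move facts
between clients with the same address.

\subsection{Connecting the clients}

There are $M=n(\lambda+1)$ clients. Fix a power of two $b$ and an integer
$T$ with $b^T\geq M$, and name the clients by distinct words of $T$
digits in base $b$. Our network has layers $0,\ldots,T$, and each layer
has one \emph{node} for each such word. A node is joined to the $b$ nodes
of the next layer that are obtained by deleting its first digit and
appending a digit.

Let $h$ map cells to words of $T$ digits. The \emph{route} of a client
$z$ with address $a$ visits, in layer $\ell$, the word formed by the last
$T-\ell$ digits of $z$ followed by the first $\ell$ digits of $h(a)$. The
next node on a route depends only on the current node and on $a$. All
routes with address $a$ end at $h(a)$.

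Given $x$ and $h$, let $D(v)$ be the set of addresses of the clients whose
routes visit the node $v$. For a parameter $C\geq1$, we say that $h$ is
\emph{good} for $x$ iff $|D(v)|\leq C$ for all $v$. Put
$K=C^2(\lambda+1)$.

\begin{mylemma}\label{l:route}
There are $O(Tb^{T+1}K^4)$ scopes of at most four registers and, for each
$h$, a set $\Delta_h$ of rules within these scopes, with the following
properties. The scopes do not depend on $h$. Each register has $O(nd)$
values, and its value is determined by $x$ and $h$.
\begin{enumerate}
\item If $h$ is good for $x$, then the rules of $\Delta_h$ are valid on $x$.
\item Let $h$ be arbitrary, and let the ranges of $X_i$ and $X_{i'}$ lie
in the same cell of level $j$. Then from any fact about $P_{ij}$ or
$Q_{ij}$, the rules of $\Delta_h$ derive the same fact about $P_{i'j}$ or
$Q_{i'j}$ respectively.
\end{enumerate}
\end{mylemma}
\myproof
Identify the cells with the integers $1,\ldots,2^{\lambda+1}-1$. A
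\emph{guard} is a pair $(v,q)$ of a node and a modulus $q\in[1,K]$. It
\emph{holds} iff the elements of $D(v)$ are distinct modulo $q$.

If $|D(v)|\leq C$, then some guard at $v$ holds. Otherwise
$\mathrm{lcm}(1,\ldots,K)$ would divide the product of the positive
differences of pairs in $D(v)$. This product is at most
$2^{(\lambda+1)C(C-1)/2}<2^{K-1}$, whereas
$\mathrm{lcm}(1,\ldots,K)\geq2^{K-1}$ for every $K\geq 1$ \cite{farhi}.

A \emph{slot} is a tuple $\sigma=(v,q,y,G)$. Here $y$ is a residue modulo
$q$, and $G$ consists of the guard $(v,q)$ and at most one further guard,
at a node adjacent to $v$. The slot is \emph{plain} iff $|G|=1$. Each slot
has four registers, defined by
$$(A^+_\sigma,A^-_\sigma,P_\sigma,Q_\sigma)=
\begin{cases}
(+\infty,+\infty,+\infty,+\infty)&\mbox{if some guard in $G$ fails,}\\
(a,-a,P_a,Q_a)&\mbox{if all hold, $a\in D(v)$, $a\bmod q=y$,}\\
(-\infty,-\infty,-\infty,-\infty)&\mbox{otherwise.}
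\end{cases}$$
In the second case $a$ is unique, since $(v,q)$ holds. We write
``$\sigma$ \emph{carries} $a$'' for the two facts $A^+_\sigma\geq a$ and
$A^-_\sigma\geq-a$. They are true iff we are in the first case, or in the
second case with this $a$.

The set $\Delta_h$ has three kinds of rules. Whenever some premises imply
$R=R'$, we express this by the rules that, under these premises, pass any
fact from $R$ to $R'$ or from $R'$ to $R$.

\emph{Entry rules.} Let $v$ be the node of the client $(i,j)$ in layer 0.
No other client visits $v$, so all guards at $v$ hold. Let $a$ be a cell
of level $j$, and let $\sigma$ be a plain slot at $v$ with
$y=a\bmod q$. Then $X_i\in a$ implies that $\sigma$ carries $a$, that
$P_\sigma=P_{ij}$, and that $Q_\sigma=Q_{ij}$.

\emph{Guard rules.} Let $R$ be a register of a plain slot at $v$, and let
$w$ be adjacent to $v$. Let $R_{q'}$ be the corresponding register of the
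slot obtained by adding the guard $(w,q')$. Then $R_{q'}=R$ if this guard
holds, and $R_{q'}=+\infty$ if it fails. When $h$ is good, at least one of
these guards holds, so $R=\min(R_1,\ldots,R_K)$. We pass any fact from $R$
to each $R_{q'}$, and we pass any fact common to all the $R_{q'}$ back to
$R$. With a register for each partial minimum, this takes $O(K)$ scopes of
at most three registers.

\emph{Edge rules.} Let $a$ be a cell, and let $w$ be the node that follows
$v$ on routes with address $a$. For moduli $q,q'$, put
$G=\{(v,q),(w,q')\}$ and
$$\sigma=(v,q,a\bmod q,G),\qquad\sigma'=(w,q',a\bmod q',G).$$
If $\sigma$ carries $a$, then each register of $\sigma$ equals the
corresponding register of $\sigma'$. Indeed, if a guard in $G$ fails, all
eight registers are $+\infty$. If both hold, then $a\in D(v)$, so
$a\in D(w)$, and both slots have the values $(a,-a,P_a,Q_a)$.

This proves the first property. For the edge rules we provide scopes for
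every edge, every two moduli and every two residues, whether or not $h$
uses them. So the scopes do not depend on $h$. There are $Tb^{T+1}$ edges.
Each accounts for $O(K^4)$ scopes of edge rules and $O(K^3)$ scopes of
guard rules. The entry rules add $O(MK^2)$ scopes.

For the second property, let $a$ be the common cell. Say that a fact is
\emph{at $v$} iff it has been derived, for every $q$, on the plain slot of
$v$ with modulus $q$ and residue $a\bmod q$. Follow the route of $(i,j)$
with address $a$. The entry rules put ``carries $a$'' at its first node.
They also move facts about $P$ and $Q$ in both directions between the
client and that node.

Let $w$ follow $v$ on the route, and suppose that ``carries $a$'' is at
$v$. By the guard rules, the slots $\sigma$ above carry $a$ for all $q,q'$,
so all the edge rules for $a$ from $v$ to $w$ apply. A fact at $v$ then
passes to every $\sigma$, and on to every $\sigma'$. Fix $q'$. As the fact
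has been derived for all $q$, the guard rules pass it to the plain slot of
$w$ with modulus $q'$. Hence the fact is at $w$. In particular,
``carries $a$'' is at $w$. The same steps in reverse move any fact at $w$
back to $v$.

By induction, facts move both ways between $(i,j)$ and the last node
$h(a)$. The same is true for $(i',j)$, which gives the second property.
\myqed

\subsection{Choosing the hash functions}

We cannot expect one function $h$ to be good for all assignments. Call a
list $h_1,\ldots,h_H$ \emph{complete} iff every $x\in[1,d]^n$ has a good
function in the list.

\begin{mylemma}\label{l:hash}
Complete lists exist for the following parameters.
\begin{enumerate}
\item $b=2$, $T=\lceil\log_2M\rceil$, $C=2T+2$ and $H=M$. The list takes
$O(n\log^3(nd))$ bits, and a random choice is complete with probability at
least $1-2^{-n}$.
\item Any constant $T$, with $C=b=O(M^{1/T})$ and $H=(nd)^{O(1)}$. The
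list is explicit.
\end{enumerate}
\end{mylemma}
\myproof
Let $\omega=\max(T\log_2b,\lambda+1)$ and view the cells as elements of the
field of order $2^\omega$. Choose a uniformly random polynomial of degree
less than $\rho$ over this field, where $\rho\leq C$. Let $h(a)$ be the
first $T\log_2b$ bits of its value at $a$. Any $\rho$ distinct cells then
receive independent uniform words \cite{wegman}.

Fix $x$ and a node $v$ in layer $\ell$. At most $b^\ell$ clients have the
last $T-\ell$ digits required by $v$. An address $a$ of such a client
belongs to $D(v)$ iff the first $\ell$ digits of $h(a)$ agree with $v$.
This has probability $b^{-\ell}$. So the expected number of
$\rho$-element subsets of $D(v)$ is at most
$\binom{b^\ell}{\rho}b^{-\ell\rho}\leq1/\rho!$. By Markov's inequality,
$|D(v)|\geq C$ has probability at most $(C-\rho)!/C!$. Summing over the
nodes,
\begin{equation}
\Pr[\,h\mbox{ is not good for }x\,]\ \leq\ (T+1)\,b^T\,(C-\rho)!/C!.
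\label{e:prob}
\end{equation}

In the first case take $\rho=C$. Since $(T+1)2^T\leq2^{2T}$ and
$C!\geq2^{2T+1}$, the bound \eqref{e:prob} is at most $1/2$. A list of $M$
independent choices is thus incomplete with probability at most
$d^n2^{-M}\leq2^{-n}$. It is described by $M\rho\omega$ bits.

In the second case take $\rho=T+1$, and let $b$ be the least power of two
that exceeds both $M^{1/T}$ and $(T+1)2^{T+1}$. Then $b\geq2\rho$, so
\eqref{e:prob} is at most $(T+1)b^T(2/b)^{T+1}<1$. The list of all
$2^{\rho\omega}$ polynomials is therefore complete.
\myqed

\subsection{The decomposition}

One network for each function in a complete list would take at least
quadratic size. With a tag, all the functions can share the same network.

\begin{mytheorem}\label{t:main}
$\atmost([X_1,\ldots,X_n],N)$ has a decomposition into $O(n\log^{14}(nd))$
constraints of arity at most five, with domains of size $O(n^3d\log d)$,
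that detects disentailment and is exact on $N$. For each fixed
$\varepsilon>0$, there is also an explicit such decomposition with
$O(n^{1+\varepsilon}\log^6d)$ constraints and polynomial domains.
\end{mytheorem}
\myproof
Fix a complete list, and let $s(x)$ be the index of the first function in
it that is good for $x$. On a solution with assignment $x$, evaluate the
registers of Lemma~\ref{l:route} with $h_{s(x)}$. Take the tag
$$\tau=(N,s(x)).$$
Let $\Gamma_{(\kappa,s)}$ consist of the client rules, the rules
$\Delta_{h_s}$ and, if $\kappa<n$, the rule $N>\kappa\rightarrow\false$.
By Lemmas~\ref{l:cells} and~\ref{l:route}, these rules are valid on the
solutions with $\tau=(\kappa,s)$. Their scopes have at most four registers
and come from a list that does not depend on $(\kappa,s)$. We post the
constraints of Lemma~\ref{l:tag}, together with a binary constraint saying
that the first component of $\tau$ equals $N$. Every solution of \atmost
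extends to a solution of these constraints.

Take any BC box, and let $\min(\tau)=(\kappa,s)$. The binary constraint
gives $\min(N)\geq\kappa$. Consider the derivation of
$N\geq\card_\downarrow$ in Lemma~\ref{l:cells}. Each step that is local to
$X_i$ is reproduced by a client rule of $X_i$. Suppose a fact about a cell
is produced by a step local to $X_i$ and used by a step local to $X_{i'}$.
Then both ranges lie in this cell, so by Lemma~\ref{l:route} the rules
$\Delta_{h_s}$ move the fact from one copy to the other. Hence
$\Gamma_{(\kappa,s)}$ derives $N\geq\card_\downarrow$. By
Lemma~\ref{l:tag} it does not derive $\false$. Therefore
$$\card_\downarrow\ \leq\ \kappa\ \leq\ \min(N),$$
and both bounds of $N$ have a bound support on \atmost. For a box of
singletons, this also shows that every solution of our constraints
satisfies \atmost. So we have a decomposition, and it is exact on $N$.

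Its size is $O(n\lambda^2+Tb^{T+1}K^4)$. Let $L=\log_2(nd)$. In the first
case of Lemma~\ref{l:hash}, we have $T=O(L)$, $b^T=O(nL)$ and $K=O(L^3)$,
so the size is $O(nL^{14})$. The tag has $nM$ values, so each domain has
$O(n^3d\log d)$ values. In the second case, $K=b^2(\lambda+1)$ and the size
is $O(M^{1+9/T}\lambda^4)$. It remains to take
$T\geq\max(9,9/\varepsilon)$.
\myqed

\begin{myexample}
Let $N\in[1,3]$, so that $\min(\tau)$ starts at $(1,1)$. Routing with
$h_1$ takes the fact about $P_{[1,8]}$ from $X_1$ to $X_2$, and the fact
about $Q_{[1,8]}$ from $X_2$ to $X_3$. The conclusion $N\geq3$ refutes
this case, and $\min(\tau)$ rises to $(1,2)$. The same constraints now
repeat the work with $h_2$. Once all cases up to $(2,H)$ are refuted, we
have $\tau\geq(3,1)$ and hence $N=3$.
\end{myexample}

Randomness is used only to pick the list. Once the list is complete, the
decomposition is correct on all inputs. Also, no large tables are hidden in
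the constraints. Each one is determined by its position in the network and
by the shared list. It can be propagated in polynomial time and
polylogarithmic working space, by enumerating its tuples and its rules. The
first decomposition thus runs in $n\log^{O(1)}(nd)$ bits of memory in
total.

\section{Pruning the other variables}

Theorems~\ref{t:convert} and~\ref{t:main} let us make any one $X_i$ bound
consistent with a further $n\log^{O(1)}(nd)$ constraints. We might hope to
share this cost between different variables. The next result limits such
sharing, whatever constraints and auxiliary domains are used. Let
$m=\min(n,d)$.

\begin{mytheorem}\label{t:lower}
A decomposition of \atmost or \nvalue that has arity at most $r$ and is
exact on $X_1,\ldots,X_k$ has at least
$\lceil k/2\rceil(\lfloor m/2\rfloor-1)/r^2$ constraints.
\end{mytheorem}
\myproof
Let $\mu=\lfloor m/2\rfloor$, and call the last $\mu$ of the $X$ variables
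$Y_1,\ldots,Y_\mu$. We consider pairs $(i,j)$ with \emph{row}
$1\leq i\leq\lceil k/2\rceil$ and \emph{column} $1\leq j<\mu$. No such
$X_i$ is one of the $Y$ variables. Define a box $E_{ij}$ by
$$N=\mu,\quad Y_j=2j,\quad Y_t\in[2t-1,2t]\ \ (t\neq j),\quad
X_i\in[2j-1,2\mu].$$
The other $X$ variables have range $[1,2\mu]$, and auxiliary variables have
their full domains. This box has a solution, in which $Y_t=2t$ for all $t$
and all other $X$ variables equal $2\mu$. The $Y$ variables always use
$\mu$ values, none of which is $2j-1$. So enforcing BC on the decomposition
from $E_{ij}$ does not fail, and it raises $\min(X_i)$ above $2j-1$.

Next define a solution $s_{ij}$ with $N=\mu$. It has $X_i=Y_j=2j-1$, it has
$Y_t=2t$ for $t\neq j$, and all other $X$ variables equal $2\mu$. Fix an
extension of $s_{ij}$ to the auxiliary variables. The only bound of
$E_{ij}$ that $s_{ij}$ violates is the lower bound of $Y_j$. Moreover,
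\begin{equation}
s_{ij}\mbox{ lies in }E_{i'j'}\mbox{ whenever }i\neq i'\mbox{ and }j\neq j'.
\label{e:fool}
\end{equation}

Enforce BC from $E_{ij}$, deleting one value at a time. A \emph{side} is a
variable together with a choice of ``lower'' or ``upper''. Call a side
\emph{crossed} once that bound excludes the value of the variable in
$s_{ij}$. At the start, only the lower side of $Y_j$ is crossed. At the
end, the lower side of $X_i$ is crossed. When a constraint causes a side to
be crossed, a side of another of its variables must have been crossed
earlier, since otherwise $s_{ij}$ would provide a bound support. Tracing
back, we obtain a sequence $\pi_{ij}$ of crossed sides from the lower side
of $X_i$ to the lower side of $Y_j$, in which consecutive sides occur in a
common constraint.

We claim that $\pi_{ij}$ and $\pi_{i'j'}$ are disjoint when $i\neq i'$ and
$j\neq j'$. Suppose that both contain the lower side of $W$. By
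\eqref{e:fool}, enforcing BC from $E_{ij}$ keeps the solution $s_{i'j'}$.
Yet it raises $\min(W)$ above $s_{ij}(W)$. Hence
$s_{ij}(W)<s_{i'j'}(W)$. By symmetry the opposite inequality holds too, a
contradiction. Upper sides are treated in the same way.

So any two pairs whose sequences contain a given side share a row or a
column. It follows that all these pairs lie in a single row or a single
column. Label the side with such a row or column. The solution of $E_{ij}$
given above shows that $\pi_{ij}$ does not contain the lower side of
$X_{i'}$ for a row $i'\neq i$, or of $Y_{j'}$ for a column $j'\neq j$. We
may therefore label the lower side of each $X_i$ with row $i$, and the
lower side of each $Y_j$ with column $j$.

Every side in $\pi_{ij}$ is now labelled with row $i$ or column $j$, and
both labels occur. Hence some constraint contains a side labelled with row
$i$ and a side labelled with column $j$. A constraint has at most $2r$
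sides, so it does this for at most $r^2$ pairs $(i,j)$. Counting the pairs
gives the result.
\myqed

\begin{mycorollary}\label{c:tradeoff}
Let $d\geq n$ and $0\leq k\leq n$, and fix an arity bound $r\geq11$. Every
decomposition of \atmost that is exact on $N,X_1,\ldots,X_k$ has size
$\Omega(n(k+1))$. There is one with polynomial domains and size
$O(n(k+1)\log^{14}(nd))$.
\end{mycorollary}
\myproof
Every $X_i$ occurs in some constraint, so the size is at least $n/r$.
Together with Theorem~\ref{t:lower}, this gives the lower bound. For the
upper bound, apply Theorem~\ref{t:convert} to the decomposition of
Theorem~\ref{t:main}, once for each of $X_1,\ldots,X_k$. Post all $k+1$
decompositions with disjoint sets of auxiliary variables.
\myqed

By Theorem~\ref{t:convert}, full BC never costs more than $O(n)$ times as
many constraints as detecting disentailment with a decomposition of size
$\Omega(n)$. With $k=n=d$, we see that \atmost attains this gap up to a
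polylogarithmic factor.

For $k=n$, the bound of Theorem~\ref{t:lower} is tight for \atmost up to a
constant factor, for all $d$. To see this, introduce variables
$W_1,\ldots,W_m\in[1,d+1]$ and constants $W_0=0$ and $W_{m+1}=d+1$, and
post:
\begin{align}
&X_i\leq W_c\ \vee\ X_i\geq W_{c+1}&&\forall\,1\leq i\leq n,\ 0\leq c\leq m
\label{e:gap}\\
&N\geq c\ \vee\ W_c=d+1&&\forall\,1\leq c\leq m\label{e:count}
\end{align}

\begin{mytheorem}\label{t:full}
The $O(nm)$ constraints \eqref{e:gap} and \eqref{e:count} form a
decomposition of \atmost that is exact on all variables.
\end{mytheorem}
\myproof
A solution extends by letting $W_c$ be its $c$th smallest distinct value,
or $d+1$ if it has fewer than $c$ values.

Take a BC box, and let $[\alpha_c,\beta_c]$ be the range of $W_c$. Call a
pair $(w,w')$ \emph{safe} iff no $X_i$ has $w<\min(X_i)$ and
$\max(X_i)<w'$. The bound supports for $\beta_{c+1}$ on \eqref{e:gap} show
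that $(\beta_c,\beta_{c+1})$ is safe. Those for $\alpha_c$ show that
$(\alpha_c,\alpha_{c+1})$ is safe. Suppose a sequence starts at $0$, ends
at $d+1$, and has only safe consecutive pairs. Then the range of each $X_i$
contains one of its interior terms, namely the first term that is at least
$\min(X_i)$.

For $\kappa=\min(\min(N),m)$, we have $\beta_{\kappa+1}=d+1$, by
\eqref{e:count} or because $\kappa=m$. The sequence
$\beta_0,\ldots,\beta_{\kappa+1}$ shows that
$\card_\downarrow\leq\min(N)$. So both bounds of $N$ are supported. For a
box of singletons, this shows that we have a decomposition.

For $\kappa=\min(\max(N),m)$, we have $\alpha_{\kappa+1}=d+1$ in the same
way. Let $v$ be a bound of $X_i$, and let $c$ be the least index with
$v\leq\beta_c$. Then $1\leq c\leq\kappa+1$. As $v>\beta_{c-1}$, constraint
\eqref{e:gap} gives $v\geq\alpha_c$, and so $c\leq\kappa$. Since
$\alpha_c\leq v\leq\beta_c$, all consecutive pairs in
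$$\beta_0,\ldots,\beta_{c-1},\ v,\ \alpha_{c+1},\ldots,\alpha_{\kappa+1}$$
are safe. Its $\kappa$ interior terms yield a bound support with $X_i=v$
and $N=\max(N)$.
\myqed

\section{Other related work}

The closest work is that of Bessiere {\it et al.} \cite{source,cp10}, from
which we take the problem. Rules \eqref{e:start} to \eqref{e:end} and
constraints \eqref{e:gap} both restate the greedy argument behind
Beldiceanu's propagator \cite{beldiceanu}. Bessiere, Katsirelos, Narodytska
and Walsh \cite{circuit} related clausal decompositions to monotone
circuits. They also turned a consistency checker into a propagator with one
copy for each variable and value (see also \cite{bailleux}).
Theorem~\ref{t:convert} needs only two copies for each variable, but it uses
integer variables and prunes only bounds. In effect, it compiles shaving
\cite{lhomme} into the network. Smaller clausal encodings have recently been
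found for disjoint intervals \cite{subercaseaux} and for cardinality
constraints \cite{krapivin}. Those results count clauses, a finer measure
than the one used here.

Several of our tools come from other areas. Routing by hashing, with
requests for the same address combined, is standard in the simulation of
shared memory \cite{valiant,ranade}. Separating a small set by a small
modulus is taken from perfect hashing \cite{fks}. The sampling of a short
list in Lemma~\ref{l:hash} follows Newman \cite{newman}. The proof of
Theorem~\ref{t:lower} combines a fooling set with the backward tracing of
Karchmer and Wigderson \cite{kw}, which Hrube\v{s} and Pudl\'ak \cite{hp}
adapted to monotone real circuits.

\section{Conclusions}

A near-linear number of constraints of bounded arity, with polynomial
domains, suffices to detect disentailment of \atmost and to compute the
lower bound on $N$. For these tasks, a dedicated propagator saves at most a
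polylogarithmic factor in space. For full bound consistency,
$\Theta(n\min(n,d))$ constraints of bounded arity are necessary and
sufficient, which confirms the loss of space suggested in \cite{cp10}.

These results have limits. First, the decomposition of Theorem~\ref{t:main}
is of theoretical interest only. Its constraints are purpose-built, its
logarithmic factors are large, and we claim no improvement on the $O(nd^2)$
propagation time of \cite{source}. Second, our lower bound concerns solvers
that propagate bounds, which includes unit propagation. It does not cover
reasoning about holes in auxiliary domains. Finally, our constructions treat
only one half of \nvalue. We do not know whether the upper bound on $N$ from
\atleast can also be obtained in near-linear size with polynomial domains.

\end{document}
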